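# Limits of estimation with the λ-mirror map under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal mirror descent fits a $\lambda$-exponential family by repeatedly inverting the $\lambda$-mirror map. We determine how much misspecification such methods can tolerate when $\lambda<0$ and the sample space is finite. Suppose a $d$-dimensional family is accessed through its potential and mirror maps at a small fixed precision, and a given data distribution is within a small Rényi divergence $\Delta$, of order $\alpha$, of the family. One call finds a fit of prescribed accuracy in total variation if $\alpha\ge q=1-\lambda$. For $1<\alpha<q$, the optimal worst-case number of calls is $\exp(\Theta(d\Delta^{(q-1)/(q-\alpha)}))$, up to a factor of order $d$. We also find the exponent for $\alpha\le1$. For explicitly listed families and each rational $\lambda<0$, the problem is NP-hard at every order $\alpha<q$, and so is approximating the maximal average log-likelihood within any constant. Related hardness results hold for linear submodels of the Dirichlet perturbation model and for Student's $t$ graphical models.

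## 1. Introduction

Convex duality makes an exponential family easy to fit. The maximum likelihood estimate is the image of a sample mean under the inverse mirror map, and mirror descent computes it online [18]. Neither fact requires the data to come from the model.

The *$\lambda$-exponential family* of Wong and Zhang [24] replaces the exponential by a power. For $\lambda<0$ it includes Student's $t$-distribution and the Dirichlet perturbation model. Its logarithmic divergence is the Rényi divergence of order $q=1-\lambda$. Kainth, Wong and Rudzicz [11] introduced *conformal mirror descent* and derived from it the online update
$$
\eta_{k+1}=\eta_k+\delta_k\,\frac{1+\lambda\langle\theta_k,\eta_k\rangle}{1+\lambda\langle\theta_k,y_k\rangle}\,(y_k-\eta_k).\tag{1.1}
$$
Here $y_k$ is the observed statistic, and $\theta_k$ is obtained from $\eta_k$ by the inverse $\lambda$-mirror map. They consider data generated by the model, and observe that the log-loss need not be convex. Later algorithms optimize a bound on the likelihood [7] or increase it by a fixed-point iteration [22]. We know of no lower bound for this problem.

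We ask how far beyond a correctly specified model any such algorithm can go. For $\lambda<0$ the boundary is the order $q$ itself. Section 2 contains the positive side: misspecification that is small in Rényi divergence of order $q$ moves the rest points of (1.1) only slightly.

In Section 3 we consider all algorithms that access a family on a finite sample space through its potential and mirror maps, at finite precision. Suppose the data distribution is within a small divergence $\Delta$, of order $\alpha$, of the family. Theorem 7 gives the worst-case number of calls needed for a fit of fixed accuracy in total variation. At small fixed precision, and up to a factor of order $d$, it is as follows.

| Order | Optimal number of calls |
|---|---|
| $\alpha\ge q$ | at most one |
| $1<\alpha<q$ | $\exp\Theta\big(d\,\Delta^{(q-1)/(q-\alpha)}\big)$ |
| $\alpha=1$ | $\exp\Theta\big(d\,\Delta/\log(1/\Delta)\big)$ |
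| $0<\alpha<1$ | $\exp\Theta(d\,\Delta)$ |

Theorem 8 treats the likelihood itself. If the least Kullback–Leibler (KL) divergence is below $\Delta$, where $\Delta\ge\log d$, then reaching $\Lambda\Delta$ for large $\Lambda$ costs $\exp\Theta(d/\Lambda)$ calls in the same sense. For $\lambda=0$, a single call solves this problem.

In Section 4 we remove the oracle. For rational $\lambda<0$ and explicitly listed families, fitting is NP-hard at every order below $q$. Section 5 gives hardness results for submodels of the two examples in [11], whose potentials are known in closed form. Section 6 discusses related work and open questions.

*Notation*: The Rényi divergence is $D_\alpha(P\|P')=\frac1{\alpha-1}\log \mathbb E_P(P/P')^{\alpha-1}$. It is nondecreasing in $\alpha>0$, and $D_1$ is the KL divergence. We write $\mathrm{TV}(P,P')=\max_A|P(A)-P'(A)|$. Unless stated otherwise,
$$\lambda<0,\qquad \sigma=-\lambda,\qquad q=1+\sigma .$$

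## 2. From the λ-mirror map to Rényi projection

### 2.1. The family and its conjugate

Let $X$ be a finite set, $F:X\to\mathbb R^d$ a statistic, and $\nu$ a measure with support $X_\nu\subset X$. We assume that
$$\Theta=\{\theta:1+\lambda\langle\theta,F(x)\rangle>0\text{ for all }x\in X_\nu\}$$
is bounded. Equivalently, $0$ is interior to $\operatorname{conv}F(X_\nu)$. The $\lambda$-exponential family consists of the laws $P_\theta=p_\theta\nu$, $\theta\in\Theta$, where
$$p_\theta(x)=(1+\lambda\langle\theta,F(x)\rangle)^{1/\lambda}e^{-\varphi(\theta)}$$
and the potential $\varphi$ normalizes the mass. The *escort law* $\tilde P_\theta$ is proportional to $p_\theta^q\nu$, that is, to $P_\theta/(1+\lambda\langle\theta,F\rangle)$. Differentiating $\varphi$ shows that the $\lambda$-mirror map is the escort mean:
$$\eta(\theta)=\frac{\nabla\varphi(\theta)}{1-\lambda\langle\nabla\varphi(\theta),\theta\rangle}=\mathbb E_{\tilde P_\theta}F .$$

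Inverting this map, or evaluating the $\lambda$-conjugate of $\varphi$, amounts to minimizing
$$J_\eta(\theta)=(1+\lambda\langle\theta,\eta\rangle)_+\,e^{-\lambda\varphi(\theta)}$$
over $\Theta$. If $\eta$ is the mean of $F$ under a probability vector $w$ on $X_\nu$, then $J_\eta(\theta)=\sum_xw_xp_\theta(x)^\lambda$. The next lemma is a form of the Rényi maximum entropy principle [24].

**Lemma 1.** *For $w\ge0$ on $X_\nu$, let $Q(w)=\big(\sum_xw_x^{1/q}\nu(x)^{\sigma/q}\big)^q$.*

*(i) For all $\theta\in\Theta$ we have $\sum_xw_xp_\theta(x)^\lambda\ge Q(w)$, with equality when $w=\tilde P_\theta$.*

*(ii) If $\eta\in\operatorname{conv}F(X_\nu)$, there is a probability vector $w$ with $\mathbb E_wF=\eta$ and $Q(w)=\inf J_\eta$. Otherwise $J_\eta$ vanishes somewhere in $\Theta$.*

**Proof.** Part (i) is Hölder's inequality for the products $(w_xp_\theta(x)^\lambda)^{1/q}P_\theta(x)^{\sigma/q}$.

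Suppose $\eta$ is interior to the convex hull. Then $1+\lambda\langle\theta,\eta\rangle$ is positive on $\overline\Theta$, while $\varphi\to\infty$ at $\partial\Theta$. So $J_\eta$ has a minimizer $\theta$. The first-order condition is $\eta=\eta(\theta)$, and we take $w=\tilde P_\theta$.

For a boundary point $\eta$, apply this to $t\eta$ and let $t\uparrow1$. Since $J_{t\eta}\ge tJ_\eta$, a limit point $w$ of the resulting vectors satisfies $\mathbb E_wF=\eta$ and $Q(w)\ge\inf J_\eta$. Part (i) gives equality.

If $\eta$ is outside the hull, separation gives $\theta$ with $\sigma\langle\theta,F(x)\rangle<1\le\sigma\langle\theta,\eta\rangle$ for all $x\in X_\nu$. ∎

### 2.2. Weighted projections

Let $P$ be a distribution on $X_\nu$, for instance an empirical one. Maximum likelihood minimizes $D_1(P\|P_\theta)$. On the support of $P$, put
$$v_\theta=(P/P_\theta)^\sigma=(P/\nu)^\sigma\,p_\theta^\lambda .$$
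All these functions lie in one linear space $\mathcal L$ of dimension at most $d+1$, and
$$D_1(P\|P_\theta)=\tfrac1\sigma\,\mathbb E_P\log v_\theta,\qquad D_q(P\|P_\theta)=\tfrac1\sigma\log \mathbb E_Pv_\theta .\tag{2.1}$$

Let $W\ge0$ be nonzero weights on the support of $P$. Let $\eta$ be the mean of $F$ under the law proportional to $W(P/\nu)^\sigma$. Then
$$\sum_xW_xv_\theta(x)=\text{const}\cdot J_\eta(\theta).\tag{2.2}$$
Thus one inversion of the mirror map minimizes any weighted sum of the values of $v_\theta$. The choice $W=P$ minimizes $D_q(P\|P_\theta)$. This is the known *Rényi projection* by matching escort means [7, 14, 24].

The sign of $\lambda$ matters. For $0<\lambda\le1$, maximum likelihood is equivalent to maximizing $\mathbb E_P\log f$ over affine functions $f$ of $F$ with positive constant term and $\sum_x\nu(x)f(x)_+^{1/\lambda}\le1$. That is a convex program.

We will use twice a standard bound on total sensitivity; see [15].

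**Lemma 2.** *Let $\mathcal V$ be a linear space of functions on a finite set, and let $w\ge0$. The numbers*
$$s_x=\sup\Big\{w_x|f(x)|:f\in\mathcal V,\ \sum_yw_y|f(y)|\le1\Big\}$$
*satisfy $\sum_xs_x\le\dim\mathcal V$.*

**Proof.** Restrict $\mathcal V$ to the support of $w$, and take an Auerbach basis $(f_k)$ for the norm $\sum_y w_y|f(y)|$. Its elements have norm one, and every element of the unit ball has coefficients in $[-1,1]$. Hence $s_x\le w_x\sum_k|f_k(x)|$. Sum over $x$. ∎

### 2.3. Rest points of the online update

Call $\hat\theta\in\Theta$ a *rest point* if the increment in (1.1) has mean zero at $\hat\theta$ when $y_k=F(x)$ and $x\sim P$.

**Proposition 3.** *Every rest point satisfies $D_q(P_{\hat\theta}\|P_\theta)\le D_q(P\|P_\theta)$ for all $\theta\in\Theta$.*

**Proof.** With $\hat\eta=\eta(\hat\theta)$, the condition is $\mathbb E_P[(F-\hat\eta)/(1+\lambda\langle\hat\theta,F\rangle)]=0$. It implies
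$$\mathbb E_P\frac{1+\lambda\langle\theta,F\rangle}{1+\lambda\langle\hat\theta,F\rangle}=\frac{1+\lambda\langle\theta,\hat\eta\rangle}{1+\lambda\langle\hat\theta,\hat\eta\rangle}.$$
The same holds with $P_{\hat\theta}$ in place of $P$. So $f^\sigma$, where $f=P_{\hat\theta}/P_\theta$, has equal means under $P$ and $P_{\hat\theta}$. With $g=P/P_\theta$ and norms in $L^q(P_\theta)$, this reads
$$\|f\|_q^q=\mathbb E_{P_\theta}[gf^{q-1}]\le\|g\|_q\|f\|_q^{q-1}.$$
Hence $\|f\|_q\le\|g\|_q$, which is the claim. ∎

So if $P$ is close to a member of the family at order $q$, every rest point is close to that member. We now show that no efficient method has a dimension-free guarantee of this kind at a lower order.

## 3. Oracle complexity

### 3.1. The oracle

**Definition 1 (Calls with precision $\tau$).** Let $0<\tau<1$. An algorithm is given $\lambda$, $X$, $F$, $P$ and the values of $\nu$ on the support of $P$. It learns about the rest of $\nu$ through two kinds of calls.

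- A *primal call* at $\theta\in\Theta$ returns $\varphi(\theta)$ within $\tau$, and the laws $P_\theta$ and $\tilde P_\theta$ within total variation $\tau$. At $\theta\notin\Theta$ it returns some $x\in X_\nu$ with $1+\lambda\langle\theta,F(x)\rangle\le0$.
- A *dual call* at $\eta\in\mathbb R^d$ returns $\theta\in\Theta$ with $J_\eta(\theta)\le(1+\tau)\inf J_\eta$.

The algorithm may be randomized, and its computation is unrestricted. It must succeed with probability at least $2/3$ whichever valid answers it receives.

Primal calls give the potential and the mirror map, and dual calls give the inverse map. Each step of (1.1) is one dual call. Some imprecision is necessary, since an exact primal call would reveal $\nu$. Our lower bounds remain exponential when $\tau$ is exponentially small with a sufficiently small exponent.

The key fact is that neither kind of call detects the removal of a random set of sample points, provided each individual point is rarely removed. This holds even if the removal greatly enlarges $\Theta$.

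**Lemma 4.** *Obtain $\nu'$ from $\nu$ by deleting a random set $Z\subset X_\nu$ that contains each point with probability at most $\rho$. Suppose the resulting domain $\Theta'$ is always bounded. Then each call has a fixed answer that is valid for $\nu'$ with probability at least $1-Cd\rho/\tau$, where $C$ depends only on $\lambda$.*

**Proof.** Primes refer to $\nu'$. Note that $\Theta\subset\Theta'$.

For a primal call at $\theta\notin\Theta$, return a violated point of $X_\nu$. It survives with probability at least $1-\rho$.

For a primal call at $\theta\in\Theta$, return the exact answer for $\nu$. The new laws are the old ones conditioned on $Z^c$, and $\varphi'(\theta)=\varphi(\theta)+\log(1-P_\theta(Z))$. So the answer is valid if $P_\theta(Z)$ and $\tilde P_\theta(Z)$ are at most $\tau/2$. Both have mean at most $\rho$, and Markov's inequality applies.

For a dual call at $\eta\notin\operatorname{conv}F(X_\nu)$, return a zero of $J_\eta$. This is always valid.

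For the remaining dual calls, take $w$ from Lemma 1(ii). Let $t=c\tau<1/2$, with $c=c(\lambda)$ so small that
$$1+t\le(1+\tau)(1-2t)(1-t)^q .$$
Return a point $\theta\in\Theta$ with $J_\eta(\theta)\le(1+t)Q(w)$. Since $\varphi'\le\varphi$, also $J'_\eta(\theta)\le(1+t)Q(w)$.

Let $s_x$ be the numbers in Lemma 2 for the weights $w$ and the affine functions of $F$. By Markov's inequality, with probability at least $1-(d+2)\rho/t$,
$$\sum_{x\in Z}s_x\le t\qquad\text{and}\qquad Q(w1_{Z^c})\ge(1-t)^qQ(w).$$
Assume this. Take any $\theta'\in\Theta'$ and put $f=1+\lambda\langle\theta',F\rangle$, which is positive on $X_\nu\setminus Z$. We have $\sum_Zw|f|\le t\sum w|f|$, and therefore $\sum_Zw|f|\le2t\sum_{Z^c}wf$. Lemma 1(i) for $\nu'$ now gives
$$J'_\eta(\theta')\ge(1-2t)\sum_{x\notin Z}w_xp'_{\theta'}(x)^\lambda\ge(1-2t)(1-t)^qQ(w).$$
By the choice of $t$, the answer $\theta$ is valid. ∎

### 3.2. Families built on a polytope

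**Definition 2 (Template).** A *template* consists of affine functions $h_1,\dots,h_N$ and finitely many affine functions $g_j$ on $\mathbb R^d$, all equal to $1$ at the origin. We require that $U=\{\theta:g_j(\theta)>0\text{ for all }j\}$ is bounded and that each $h_i$ is positive on $U$.

A point $\theta$ is *$\delta$-flat* if $h_i(\theta)\ge1-\delta$ for at least $(1-\delta)N$ indices. For $K\ge2$, a point of $\overline U$ is a *$K$-spike* if exactly $N/K$ of the $h_i$ equal $K$ there and the others vanish.

Fix a template and parameters $\omega,\gamma\in(0,1)$ and $M>0$. Take a sample space with one point $*$, one point for each $i$, and one for each $j$. Give these points the unnormalized masses
$$\omega,\qquad\frac{1-\omega}{N}\,(1+Mh_i(\theta))^{1/\lambda},\qquad\nu_j\,g_j(\theta)^{1/\lambda},\tag{3.1}$$
where $\nu_j>0$ and $\sum_j\nu_j\le\gamma^{1+1/\sigma}$. This is a $\lambda$-exponential family with $\Theta=U$. Its reference measure is (3.1) at $\theta=0$.

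The data distribution $P$ has mass $\omega$ at $*$ and mass $(1-\omega)/N$ at each $i$. Define
$$\pi=(1-\omega)(1-\delta),\qquad R_\delta=\log\big(1+\omega(1+(1-\delta)M)^{1/\sigma}\big).$$
Let $\mathsf h(\pi)$ be the maximum of the binary entropy on $[\pi,1]$. It is at most $\log2$ and tends to $0$ as $\pi\to1$.

**Lemma 5.** *(i) If $\theta\in U$ is $\delta$-flat, then*
$$\mathrm{TV}(P,P_\theta)\ge\pi-e^{-R_\delta},\qquad D_1(P\|P_\theta)\ge\pi R_\delta-\mathsf h(\pi).$$

*(ii) Suppose there is a $K$-spike, and $\gamma$ is small in terms of $\lambda,\alpha,K,M$. Then $\inf_\theta D_\alpha(P\|P_\theta)<\Gamma_\alpha$, where*
$$\Gamma_\alpha=\frac{3}{(1-\alpha)K}\ \ (\alpha<1),\qquad\Gamma_1=\frac{2\log(1+MK)}{\sigma K},\qquad\Gamma_\alpha=\frac{2(1+MK)^{(\alpha-1)/\sigma}}{(\alpha-1)K}\ \ (\alpha>1).$$

*(iii) We have $P/P_0\le e^{R_0}+\gamma(1+M)^{1/\sigma}$.*

**Proof.** (i) The set $A=\{i:h_i(\theta)\ge1-\delta\}$ has $P(A)\ge\pi$. Its unnormalized mass is at most $(1+(1-\delta)M)^{-1/\sigma}$, while that of $*$ is $\omega$. Hence $P_\theta(A)\le e^{-R_\delta}$. This gives the first bound. The second follows by data processing for the partition $\{A,A^c\}$.

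(ii) The ratio $P/P_\theta$ equals $e^{\varphi(\theta)}$ at $*$ and $e^{\varphi(\theta)}(1+Mh_i(\theta))^{1/\sigma}$ at $i$. Let $\theta$ be $1-\gamma$ times the spike. Then all $g_j(\theta)\ge\gamma$, so $e^{\varphi(\theta)}\le1+\gamma$. Thus the ratio is at most $(1+\gamma)(1+MK)^{1/\sigma}$ everywhere. Outside a set of $P$-mass at most $1/K$, it is at most $(1+\gamma)(1+M\gamma)^{1/\sigma}$.

Insert these bounds in the definition of $D_\alpha$ and let $\gamma\to0$. For $\alpha\ge1$ the limiting bound is at most $\Gamma_\alpha/2$. For $\alpha<1$ it is at most $-\log(1-1/K)/(1-\alpha)\le2\Gamma_\alpha/3$.

(iii) Use the same formula for the ratio, with $e^{\varphi(0)}\le\omega+(1+M)^{-1/\sigma}+\gamma$. ∎

For fixed $M$, we have $\Gamma_\alpha\to0$ as $K\to\infty$ exactly when $\alpha<q$. This is the source of the threshold. It remains to hide a spike among flat points.

**Lemma 6.** *Fix $\delta,\omega,\gamma\in(0,1)$, $M>0$ and an integer $1\le k\le(d+1)/2$. Let $K=(d+1)/k$. There is a collection of instances (3.1) in dimension $d$, each with a $K$-spike, with the following property. Any algorithm that finds, on each of them, a point of the domain that is not $\delta$-flat needs at least*
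$$c\,\tau d^{-1}e^{2\delta^4k}-1$$
*calls, where $c>0$ depends only on $\lambda$.*

**Proof.** Let $N=d+1$ and identify $\mathbb R^d$ with $\{\theta\in\mathbb R^N:\sum_i\theta^i=0\}$. Put $h_i=1+\theta^i$. As constraints $g_j$, take the $h_i$ themselves together with
$$g_T(\theta)=1+\frac1{\delta^2N}\sum_{i\in T}\theta^i,\qquad T\subset\{1,\dots,N\}.$$
Every $\theta\in U$ is $\delta$-flat, because $g_T(\theta)>0$ for $T=\{i:\theta^i<-\delta\}$ forces $|T|<\delta N$.

Let $S$ be a uniformly random $k$-subset, and define $\bar\theta$ by $h_i(\bar\theta)=K1_S(i)$. Then
$$g_T(\bar\theta)=1+\delta^{-2}\Big(\frac{|S\cap T|}{k}-\frac{|T|}{N}\Big).$$
Set $\nu_T=0$ whenever this is negative. The result is an instance (3.1) for which $\bar\theta$ is a $K$-spike. The algorithm's initial input does not depend on $S$. By Hoeffding's inequality for sampling without replacement [10], each $T$ is deleted with probability at most $\rho=e^{-2\delta^4k}$.

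Let the oracle give the fixed answer of Lemma 4 whenever it is valid. Fix the random seed of an algorithm that makes at most $n$ calls. Its run against the fixed answers does not depend on $S$. By a union bound, the true run agrees with it except with probability $nCd\rho/\tau$.

If the output of that run lies in $U$, it is flat. Otherwise it violates a constraint, which survives with probability at least $1-\rho$. So the success probability, averaged over $S$ and the seed, is at most $nCd\rho/\tau+\rho$. Since it must be at least $2/3$, the bound follows. ∎

### 3.3. Recovering a nearly correct model

Define
$$r_\alpha(\Delta)=\begin{cases}\Delta,&0<\alpha<1,\\ \Delta/\log(1/\Delta),&\alpha=1,\\ \Delta^{(q-1)/(q-\alpha)},&1<\alpha<q.\end{cases}$$

**Theorem 7 (The critical order is $1-\lambda$).** *Fix $\lambda<0$, $\alpha>0$ and $\varepsilon\in(0,1)$. There are $c,C>0$ such that the following holds for all $d\ge1$ and $0<\Delta,\tau\le c$. Let $\mathcal N$ be the least worst-case number of calls needed to find $\theta\in\Theta$ with $\mathrm{TV}(P,P_\theta)\le\varepsilon$, over $d$-dimensional instances with $\inf_\theta D_\alpha(P\|P_\theta)<\Delta$.*

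*If $\alpha\ge q$, then $\mathcal N\le1$. If $\alpha<q$, then*
$$c\,\tau d^{-1}e^{c\,d\,r_\alpha(\Delta)}-1\;\le\;\mathcal N\;\le\;Ce^{C\,d\,r_\alpha(\Delta)} .$$

**Proof.** For $\alpha\ge q$, one dual call with $W=P$ in (2.2) gives $D_1\le D_q\le\Delta+\tau/\sigma$, and Pinsker's inequality applies. From now on, let $\alpha<q$.

*Lower bound.* Choose $\omega$ and $\delta$ small, and then $M$ large, so that $\pi-e^{-R_\delta}>\varepsilon$. By Lemma 5(i), no flat point is an acceptable output.

For this fixed $M$, the quantity $\Gamma_\alpha$ has order $K^{-1}$, $K^{-1}\log K$ or $K^{-(q-\alpha)/\sigma}$ in the three cases. So there is $c_1\in(0,1/2)$ such that $K\ge1/(c_1r_\alpha(\Delta))$ implies $\Gamma_\alpha\le\Delta$ for small $\Delta$. Take $k=\lfloor c_1(d+1)r_\alpha(\Delta)\rfloor$. If $k\ge1$, apply Lemmas 5(ii) and 6 with small $\gamma$. If $k=0$, the claimed bound is nonpositive for small $c$.

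*Upper bound.* Let $\kappa\in(0,1/10)$ be a constant to be chosen. We take $\tau\le\kappa$ and $\Delta$ small in terms of $\kappa$. Pick $\theta^*$ with $D_\alpha(P\|P_{\theta^*})<\Delta$ and put $L=P/P_{\theta^*}$, so that $v_{\theta^*}=L^\sigma$.

First we find a small set outside which $v_{\theta^*}$ has mean at most about one. Let
$$\chi(t)=\frac{t^{\alpha-1}-1}{\alpha-1}+\frac1t-1,$$
with the first term read as $\log t$ when $\alpha=1$. Since $\chi'(t)=(t^\alpha-1)/t^2$, the function $\chi$ is nonnegative and increases on $[1,\infty)$. Since $\mathbb E_P(1/L)\le1$, we have $\mathbb E_P\chi(L)\le2\Delta$.

Put $a=\max(\alpha,1)$. There is $c_2>0$ with $\chi(t)\ge c_2t^{a-1}$ whenever $t^\sigma\ge1+\kappa$. Let
$$T=\Big(\frac{c_2\kappa}{2\Delta}\Big)^{1/(q-a)},\qquad B=\{L>T\}.$$
Writing $L^\sigma=L^{a-1}L^{q-a}$, and using Markov's inequality for $P(B)$, we obtain
$$\mathbb E_P[v_{\theta^*}1_{B^c}]\le1+\kappa+\frac{2\Delta\,T^{q-a}}{c_2}=1+2\kappa,\qquad P(B)\le\frac{2\Delta}{\chi(T)}\le C_1r_\alpha(\Delta).\tag{3.2}$$

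A *trial* draws $n=\lceil C_2d\rceil$ independent points from $P$. It then uses one dual call to minimize their average of $v_\theta$, obtaining $\hat\theta$. With probability at least $e^{-2nP(B)}$, no point lies in $B$. Condition on this event. The points are then independent with law $P'=P(\,\cdot\mid B^c)$.

By (3.2), $\mathbb E_{P'}v_{\theta^*}\le1+3\kappa$. By Markov's inequality, with probability at least $\kappa/2$ the sample average of $v_{\theta^*}$ is at most $(1+\kappa)(1+3\kappa)$. The sample average of $v_{\hat\theta}$ is then at most $1+6\kappa$.

The sets $\{v_\theta>t\}$ form a class of VC dimension at most $d+2$, because $\dim\mathcal L\le d+1$. For such a class, the expected maximal difference between empirical and true probabilities is $O(\sqrt{d/n})$ [23, Theorem 8.3.23]. Integrate over $0\le t\le q+1$ and take $C_2$ large. With probability at least $1-\kappa/4$, the sample average of $\min(v_\theta,q+1)$ is then within $\kappa$ of its $P'$-mean, simultaneously for all $\theta$. Also $(q+1)P(B)\le\kappa$. So, with conditional probability at least $\kappa/4$,
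$$\mathbb E_P\min(v_{\hat\theta},q+1)\le1+8\kappa.\tag{3.3}$$

For all $t>0$, with $c_3=\min(1,\sigma q/2)$,
$$\min(t^{-\sigma},q+1)-1+\sigma(t-1)\ge c_3(1-t)_+^2 .$$
Indeed, the left side is at least $1$ where the truncation is active, and Taylor's formula applies elsewhere. Substitute $t=P_{\hat\theta}/P$, for which $\mathbb E_Pt\le1$ and $\mathbb E_P(1-t)_+=\mathrm{TV}(P,P_{\hat\theta})$. Then (3.3) gives $\mathrm{TV}(P,P_{\hat\theta})^2\le8\kappa/c_3$. Choose $\kappa$ so that this is at most $\varepsilon^2/4$.

A trial therefore succeeds with probability at least $(\kappa/4)e^{-2nP(B)}$. Run $\lceil(8/\kappa)e^{2nC_1r_\alpha(\Delta)}\rceil$ trials and make a primal call at each result. Output the one whose reported law is closest to $P$. With probability at least $2/3$, its error is at most $\varepsilon/2+2\tau\le\varepsilon$. ∎

At small fixed precision, polynomially many calls thus suffice exactly when $r_\alpha(\Delta)=O(d^{-1}\log d)$. For KL misspecification this means $\Delta=O(d^{-1}\log^2d)$.

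### 3.4. Approximating the maximum likelihood

We now allow the model to fit badly and ask only for a multiplicative approximation of the least KL divergence. The matching algorithm perturbs the escort law of the data by Dirichlet noise before inverting the mirror map.

**Theorem 8 (Cost of an approximation ratio).** *Fix $\lambda<0$. There are $c,C>0$ such that the following holds for $d\ge3$, $\Delta\ge\log d$, $\Lambda\ge C$ and $0<\tau<1$. Let $\mathcal N$ be the least worst-case number of calls needed to find $\theta\in\Theta$ with $D_1(P\|P_\theta)\le\Lambda\Delta$, over $d$-dimensional instances with $\inf_\theta D_1(P\|P_\theta)<\Delta$. Then*
$$c\,\tau d^{-1}e^{cd/\Lambda}-1\;\le\;\mathcal N\;\le\;Ce^{Cd/\Lambda}.$$

**Proof.** *Lower bound.* Take $\omega=\delta=1/2$ and $k=\lfloor(d+1)/(16\Lambda)\rfloor$. As before we may assume $k\ge1$, and then $K\ge16\Lambda$. Define $M$ by $\log(1+MK)=\sigma K\Delta/2$, so that $\Gamma_1=\Delta$. Since $1+M/2\ge(1+MK)/(2K)$, Lemma 5(i) gives, at every flat point,
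$$D_1(P\|P_\theta)\ge\frac{K\Delta}8-\frac{\log(2K)}{4\sigma}-1>\frac{K\Delta}{16}\ge\Lambda\Delta .$$
Here we used that $\Delta\ge1$ and that $K$ is large. Apply Lemmas 5(ii) and 6.

*Upper bound.* Let $n=8e(d+1)/(\sigma\Lambda\Delta)$, which need not be an integer. A trial draws independent weights $W_x\sim\operatorname{Gamma}(nP(x),1)$ on the support of $P$. It minimizes $\sum_xW_xv_\theta(x)$ with one dual call, obtaining $\hat\theta$. Let $\mathbb P$ be the law of $W$.

Pick $\theta^*$ with $D_1(P\|P_{\theta^*})<\Delta$ and put $u=\max(v_{\theta^*},1)$. Since $\mathbb E_P\log_+(P_{\theta^*}/P)\le1$, we have $\mathbb E_P\log u\le\sigma(\Delta+1)$.

We first analyze the trial under the law $\mathbb P'$ of $W=G/u$, where $G\sim\mathbb P$. A direct computation with Gamma densities gives
$$D_1(\mathbb P'\|\mathbb P)=n\,\mathbb E_P(\log u+u^{-1}-1)\le n\sigma(\Delta+1).\tag{3.4}$$
Define $S_G(x)$ by
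$$\frac1{S_G(x)}=\inf\Big\{\sum_yG_y|f(y)|:uf\in\mathcal L,\ f(x)=1\Big\}.$$
Lemma 2 gives $\sum_xG_xS_G(x)\le d+1$.

Size-biasing a Gamma variable of scale one adds an independent standard exponential variable. Adding $t$ to $G_x$ adds $t$ to $1/S_G(x)$. Therefore
$$\mathbb E[G_xS_G(x)]=nP(x)\,\mathbb E\int_0^\infty\frac{e^{-t}\,dt}{t+1/S_G(x)}\ge\frac{nP(x)}{e}\,\mathbb E\log(1+S_G(x)),$$
where we kept only the integral over $[0,1]$. Sum over $x$ and use Markov's inequality twice. The event $\mathcal E$ that
$$\sum_xP(x)\log(1+S_G(x))\le\frac{4e(d+1)}n\qquad\text{and}\qquad\sum_xG_x\le4n$$
then has $\mathbb P'(\mathcal E)\ge1/2$. We regard $\mathcal E$ as an event about $W$, through $G=uW$.

On $\mathcal E$, any valid answer satisfies
$$\sum_xG_x\frac{v_{\hat\theta}(x)}{u(x)}\le2\sum_xG_x\frac{v_{\theta^*}(x)}{u(x)}\le8n .$$
Hence $v_{\hat\theta}\le8n\,u\,S_G$. By (2.1),
$$D_1(P\|P_{\hat\theta})\le\Delta+1+\frac{\log(8n)}\sigma+\frac{\Lambda\Delta}2\le\Lambda\Delta-2,$$
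because $\Delta\ge\log d$ and $\Lambda$ is large.

Finally, data processing gives $D_1(\mathbb P'\|\mathbb P)\ge\mathbb P'(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. With (3.4), this yields
$$\mathbb P(\mathcal E)\ge\tfrac14e^{-2n\sigma(\Delta+1)}\ge\tfrac14e^{-32e(d+1)/\Lambda}.$$
Repeat the trial $\lceil8e^{32e(d+1)/\Lambda}\rceil$ times. One primal call evaluates the KL divergence of each result within $\tau<1$, and we output the best. ∎

## 4. Hardness for explicit families

In the previous section part of the reference measure was hidden. We now give the algorithm the full tables of $F$, $\nu$ and $P$, with rational entries. The potential is then an explicit sum with one term for each sample point.

We use the *Label Cover theorem*, which follows from the PCP theorem and parallel repetition [1, 19]. An instance is a bipartite graph whose left vertices have equal positive degree, together with a map $\Pi_{uv}:\mathcal A\to\mathcal B$ for each edge $uv$. Labels $a_u\in\mathcal A$ and $b_v\in\mathcal B$ satisfy the edge if $\Pi_{uv}(a_u)=b_v$. The theorem states that for every $s>0$ there are finite sets $\mathcal A,\mathcal B$ for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies at most a fraction $s$ of them.

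**Lemma 9.** *Fix $\delta\in(0,1)$ and an integer $K\ge2$. It is NP-hard to distinguish rational templates that have a $K$-spike from those in which every point of $U$ is $\delta$-flat. This holds for templates in which all $g_j$ and $h_i$ are bounded on $U$ by a constant depending only on $\delta$ and $K$.*

**Proof.** Let $t=\delta^3/(2K)$, and take a Label Cover instance with $s=\delta t/6$. By duplicating labels, assume that $K$ divides $|\mathcal A|$ and $|\mathcal A|\ge|\mathcal B|$. In the affine space where $\sum_ax_u(a)=1$ for every left vertex $u$, define $U$ by
$$x_u(a)>0,\qquad z_v(b)>0,\qquad\sum_bz_v(b)<3,\qquad x_u(a)<z_v(\Pi_{uv}(a)).$$
Place the origin at the feasible point $x_u(a)=1/|\mathcal A|$, $z_v(b)=2/|\mathcal B|$. Let the $g_j$ be the slacks divided by their values at the origin.

For every left vertex $u$ and every $I\subset\mathcal A$ of size $|\mathcal A|/K$, put
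$$h_{u,I}=K\sum_{a\in I}x_u(a).$$
This is a template of polynomial size, since $\mathcal A$ and $\mathcal B$ are fixed. Its functions are at most $3|\mathcal A|$ on $U$.

If a labeling satisfies all edges, its indicator vectors form a point of $\overline U$. There $h_{u,I}=K1_I(a_u)$, so the point is a $K$-spike.

Now suppose no labeling satisfies more than a fraction $s$ of the edges, and take any point of $U$. Call $u$ *heavy* if $x_u(a)\ge t$ for some $a$, and give it such a label. Give each $v$ a uniformly random label from $\{b:z_v(b)>t\}$ when this set is nonempty, and label all other vertices arbitrarily. Each of these sets has at most $3/t$ elements. So every edge at a heavy vertex is satisfied with probability at least $t/3$, and the fraction of heavy vertices is at most $3s/t=\delta/2$.

If $u$ is not heavy and $I$ is uniformly random, then $h_{u,I}$ has mean $1$. The indicators $1_I(a)$ are negatively correlated, so its variance is at most $K\sum_ax_u(a)^2\le Kt$. By Chebyshev's inequality, $h_{u,I}<1-\delta$ with probability at most $Kt/\delta^2=\delta/2$. Hence the point is $\delta$-flat. ∎

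**Theorem 10 (Hardness below the critical order).** *Fix a rational $\lambda<0$, an order $0<\alpha<q$, and constants $R>\varepsilon>0$. Among explicit instances with $P\le e^RP_0$, it is NP-hard to distinguish the following cases.*

*(a) Some $\theta$ has $D_\alpha(P\|P_\theta)<\varepsilon$ and $D_1(P\|P_\theta)<\varepsilon$.*

*(b) Every $\theta$ has $D_1(P\|P_\theta)\ge R-\varepsilon$ and $\mathrm{TV}(P,P_\theta)\ge1-e^{-R}-\varepsilon$.*

*Moreover, $P$ can be taken to be the empirical distribution of polynomially many observations.*

**Proof.** By monotonicity in the order, assume $1<\alpha<q$. We choose constants in the following sequence.

1. Take a rational $\omega$ with $\log(1+\omega)<R$, so small that $\pi\ge(1-\omega)^2$ implies both $\pi\ge1-\varepsilon/2$ and $\pi(R-\varepsilon/2)-\mathsf h(\pi)\ge R-\varepsilon$.
2. Take $M>0$ with $R-\varepsilon/2<R_0<R$, such that $M$ and $(1+M)^{1/\sigma}$ are rational. Such values of $M$ are dense, since $\sigma$ is rational.
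3. Take $0<\delta\le\omega$ with $R_\delta>R-\varepsilon/2$.
4. Take an integer $K\ge2$ with $\Gamma_\alpha\le\varepsilon$. This is possible because $\alpha<q$.
5. Take $\gamma$ small enough for Lemma 5(ii), and such that the bound in Lemma 5(iii) is at most $e^R$.

Apply (3.1) to the templates of Lemma 9. Let each $\nu_j$ be a small rational constant divided by the number of constraints. The three parts of Lemma 5 give (b), (a) and $P\le e^RP_0$, respectively. The masses of $P$ have a common denominator of size $O(N)$. ∎

Since $R$ is arbitrary, the maximal average log-likelihood is NP-hard to approximate within any additive constant. The gap is also sharp. On these instances the Rényi projection has $D_1\le D_q\le R$. Unless P = NP, no polynomial-time algorithm lowers this guarantee by a constant, even when an almost perfect fit exists.

## 5. Dirichlet perturbation and Student's t-distribution

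We now turn to the two examples of [11, Section 4]. Affine constraints on the natural parameter preserve the class of $\lambda$-exponential families, and they are enough to make both examples hard.

### 5.1. Linear submodels of the Dirichlet perturbation model

Consider the open simplex with $n$ coordinates. An observation $y$ is the normalized coordinatewise product of an unknown point $p$ and a Dirichlet vector whose parameters all equal $1/(\sigma n)$. Let $v$ be any positive multiple of $(1/p^j)_j$. Up to terms free of $p$, the average log-loss of $y_1,\dots,y_N$ is $f(v)/\sigma$, where
$$f(v)=\frac1N\sum_{i=1}^N\log\langle v,y_i\rangle-\frac1n\sum_{j=1}^n\log v^j .$$
This function is convex in $\log v$. A *linear submodel* restricts $v$ to a linear subspace, which is an affine constraint on the natural parameter.

**Proposition 11.** *For every $\sigma>0$ and $R>0$, it is NP-hard to approximate $\inf f/\sigma$ within $R$ over a rational linear submodel, given rational observations in the open simplex.*

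**Proof.** Take a large integer $M$, and an integer $K\ge2$ with $\log(1+MK)\le K$. Apply Lemma 9 with $\delta=1/2$. There is an integer constant $V\ge M$ that bounds all the functions $1+Mh_i$ and $g_j$ on $U$. Let $n_1$ be their number, and let $n=n_1V$.

Let $v(\theta)\in\mathbb R^n$ list the $1+Mh_i(\theta)$, then the $g_j(\theta)$, and then $n-n_1$ copies of $1$. The positive vectors in the span of all $v(\theta)$ are exactly the positive multiples of $v(\theta)$ with $\theta\in U$. This span is our submodel.

Let $y_i$ be the mixture of the $i$-th vertex of the simplex and the barycenter, with weight $1/(2V)$ on the barycenter. Then, on $U$,
$$\tfrac12(1+Mh_i(\theta))\le\langle v(\theta),y_i\rangle\le2(1+Mh_i(\theta)).$$

If there is a $K$-spike, multiply it by $1-1/M$. At the resulting point all coordinates of $v$ are at least $1/M$, and
$$f\le2\log2+\frac{\log(1+MK)}K+\frac{\log M}V<4 .$$
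If every point is flat, then $f\ge\frac12\log(1+M/2)-\log2-1$ on the whole submodel. The gap exceeds $2\sigma R$ for large $M$. ∎

### 5.2. Student's t graphical models

The centered $t$-distribution on $\mathbb R^p$ with $m$ degrees of freedom has density proportional to
$$(\det\Omega)^{1/2}(1+z^\top\Omega z/m)^{-(m+p)/2},$$
where $\Omega$ is positive definite. It is a $\lambda$-exponential family with $\lambda=-2/(m+p)$. A *graphical model* requires $\Omega_{ij}=0$ for the non-edges of a graph [4]. The unconstrained likelihood is well understood [12]. For a Gaussian model on a decomposable graph, existence of the estimate is a rank condition on the cliques [16].

**Proposition 12.** *For every fixed $m>0$, it is NP-hard to decide whether the likelihood of a centered $t$ graphical model is unbounded, given a decomposable graph and rational data.*

**Proof.** We reduce from the following NP-complete form of subset sum: given distinct positive integers $a_1,\dots,a_p$ and integers $b,k\ge1$, do $k$ of the $a_i$ sum to $b$? By adding distinct integers larger than $b$, assume $p>mk$ and $p\ge k+2$. Put
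$$\ell=p-k-1,\qquad t_i=a_i-\frac{\sum_ja_j-b}{p-k},\qquad\xi_i=(1,t_i,\dots,t_i^{\ell-1},t_i^{\ell+1}).$$
The determinant of any $\ell+1$ of the $\xi_i$ is a nonzero Vandermonde determinant times the sum of the corresponding $t_i$. So some $\ell+1$ of them are dependent exactly when the subset-sum instance is solvable. This is a standard encoding of degeneracy; compare [13].

Let $z_i\in\mathbb R^p$ be $\xi_i$ with its last coordinate occurring $k+1$ times. Take the graph with all edges except those among the last $k+1$ vertices. It is decomposable. Completing squares, its admissible matrices are exactly those with
$$z^\top\Omega z=x^\top\Omega_0x+\sum_{j=1}^{k+1}\kappa_j(y^j-\langle\beta_j,x\rangle)^2,\qquad\det\Omega=\det\Omega_0\prod_j\kappa_j .$$
Here $z=(x,y)$ with $x\in\mathbb R^\ell$, the matrix $\Omega_0$ is positive definite, $\kappa_j>0$ and $\beta_j\in\mathbb R^\ell$. Up to a constant, twice the average log-loss is
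$$G=\frac{m+p}p\sum_{i=1}^p\log(m+z_i^\top\Omega z_i)-\log\det\Omega .$$

Suppose $\ell+1$ of the $\xi_i$ are dependent. Their first $\ell$ coordinates have rank $\ell$, so they satisfy $y=\langle\beta,x\rangle$ for some $\beta$. Fix $\Omega_0$, take all $\beta_j=\beta$, and let all $\kappa_j=\kappa\to\infty$. At most $k$ observations have nonzero residuals, so
$$G\le(mk/p-1)\log\kappa+O(1)\to-\infty .$$

Suppose instead that any $\ell+1$ of the $\xi_i$ are independent. Let $\kappa_1$ be the largest $\kappa_j$, and consider the form
$$H(x,y)=x^\top\Omega_0x+\kappa_1(y-\langle\beta_1,x\rangle)^2$$
on $\mathbb R^{\ell+1}$. Let $\mu_1\le\dots\le\mu_{\ell+1}$ be its eigenvalues. Since $\mu_{\ell+1}\ge\kappa_1$, we have $\det\Omega\le\mu_1\cdots\mu_{\ell+1}\,\mu_{\ell+1}^k$.

Order the data so that $H(\xi_i)$ is nondecreasing. For $i\le\ell+1$, independence gives $H(\xi)\le CH(\xi_i)|\xi|^2$ on the span of $\xi_1,\dots,\xi_i$, with $C$ depending only on the data. By the min-max principle, $\mu_i\le CH(\xi_i)$. For the remaining $k$ indices, $\mu_{\ell+1}\le CH(\xi_i)$ as well. Hence
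$$\det\Omega\le C^p\prod_i(m+z_i^\top\Omega z_i),$$
and so $G\ge m\log m-p\log C$. The likelihood is bounded. ∎

## 6. Discussion and future directions

The Rényi divergence of order $1-\lambda$ enters [11, 24] as the canonical divergence of the $\lambda$-exponential family. For $\lambda<0$ and finite sample spaces, we have shown that its order is also a computational threshold. At this order the rest points of conformal mirror descent are robust, and one inversion of the mirror map gives a good fit. Below it, dimension-free robustness requires exponentially many calls, and is NP-hard for explicit families with rational $\lambda$.

The closest algorithmic works are [7, 22]. Our results limit the global guarantees that can be proved for those methods and for (1.1). Hardness is known for ordinary exponential families whose partition function is intractable [3]. In Sections 4 and 5, by contrast, the potential is easy to evaluate. The threshold is analogous to the loss of convexity in $\ell_p$ minimization at $p=1$ [6], since $D_\alpha$ involves the power $(\alpha-1)/\sigma$ of $v_\theta$. A different hardness threshold for robust estimation appears in subspace recovery [9].

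Several of our tools are borrowed. Hiding a random set from an oracle is a familiar method in submodular optimization [21]. Encoding proof systems in geometric optimization problems goes back to [2], and Lemma 9 is in the spirit of the reductions in [8]. The algorithm in Theorem 7 is a version of random sample consensus [5], and the weights in Theorem 8 are those of the Bayesian bootstrap [20]. Oracle complexity itself follows Nemirovski and Yudin [17].

Some questions remain. Our lower bounds allow the algorithm to know $P$, so they also apply to online methods. Our matching algorithms, however, use the values of $P/\nu$, and we do not know whether the same exponents can be reached from samples alone on a continuous space. The exact exponents are proved only in the oracle model. For explicit families we prove hardness at constant $\Delta$, and the true tolerance as a function of $d$ is open. Finally, Proposition 12 uses graph constraints and degenerate data. It leaves open the complexity of the unconstrained multivariate $t$ location-scale model with fewer than one degree of freedom, where the uniqueness theorem of [12] does not apply.

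## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[2] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Math. Program.* 69, 1995.

[3] G. Bresler, D. Gamarnik and D. Shah. Hardness of parameter estimation in graphical models. arXiv:1409.3836, 2014.

[4] M. Finegold and M. Drton. Robust graphical modeling of gene networks using classical and alternative $t$-distributions. *Ann. Appl. Stat.* 5, 2011.

[5] M. A. Fischler and R. C. Bolles. Random sample consensus. *Commun. ACM* 24, 1981.

[6] D. Ge, X. Jiang and Y. Ye. A note on the complexity of $L_p$ minimization. *Math. Program.* 129, 2011.

[7] T. Guilmeau, E. Chouzenoux and V. Elvira. On variational inference and maximum likelihood estimation with the $\lambda$-exponential family. arXiv:2310.05781, 2023.

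[8] V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms* 12, 2016.

[9] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[11] A. S. Kainth, T.-K. L. Wong and F. Rudzicz. Conformal mirror descent with logarithmic divergences. arXiv:2209.02938, 2022.

[12] J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19, 1991.

[13] L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *J. Complexity* 11, 1995.

[14] M. A. Kumar and I. Sason. Projection theorems for the Rényi divergence on $\alpha$-convex sets. *IEEE Trans. Inform. Theory* 62, 2016.

[15] M. Langberg and L. J. Schulman. Universal $\varepsilon$-approximators for integrals. *SODA*, 2010.

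[16] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[17] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] G. Raskutti and S. Mukherjee. The information geometry of mirror descent. *IEEE Trans. Inform. Theory* 61, 2015.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

[20] D. B. Rubin. The Bayesian bootstrap. *Ann. Statist.* 9, 1981.

[21] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40, 2011.

[22] X. Tian, T.-K. L. Wong, J. Yang and J. Zhang. Maximum likelihood estimation for the $\lambda$-exponential family. arXiv:2505.03582, 2025.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] T.-K. L. Wong and J. Zhang. Tsallis and Rényi deformations linked via a new $\lambda$-duality. *IEEE Trans. Inform. Theory* 68, 2022.
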